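\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ls}{\langle}
\newcommand{\rs}{\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Past Descent Directions Speed Up Rank-Based\\ Evolutionary Strategies Exponentially}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Evolutionary Strategies (ES) can use their history in the parameter update, as momentum does, or in the choice of search directions, as proposed by Meier, Mujika, Gauy and Steger. We prove that the first use cannot replace the second. Consider ill-conditioned convex quadratics on $\R^N$ that depend on only $k$ unknown directions. A rank-based ES with isotropic search directions needs $\Omega(\min\{2^k,\sqrt{N/k}\})$ evaluations to minimize them, whatever its update rule, memory and population size. One additional comparison per generation, along the last update direction, reduces this to $O(k^4)$. The lower bound extends to every sampling scheme whose directions are nearly uncorrelated with the past. For fixed $k$, its dependence on the condition number is tight up to doubly logarithmic factors, and the threshold $\sqrt N$ is tight as well. Finally, we show that on non-smooth convex functions an exponential gap remains when ranks are replaced by exact directional derivatives.
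\end{abstract}

\section{Introduction}

Evolutionary Strategies (ES) minimize a function by evaluating random perturbations of the current parameters and recombining them into a step. Most variants in use replace the fitness values of a generation by their ranks \cite{hansen2016,wierstra2014,salimans2017}. They are applied to models that have far more parameters than there are perturbations. The usual explanation for their success is that they depend on the intrinsic dimension of the problem and not on the number of parameters \cite{salimans2017}.

Guided strategies spend some evaluations on directions that are believed to be useful \cite{maheswaranathan2019}. Meier, Mujika, Gauy and Steger \cite{meier2019} observed that the last update provides such a direction for free. They evaluate it next to the random directions, and they describe this as moving momentum from the parameter update into the sampling. They prove that the gradient estimate improves over time for linear functions and in a model of randomly drifting gradients.

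Their analysis leaves a basic question open. The baseline in that comparison forgets all earlier samples. A fair competitor would keep sampling isotropically, store everything it has seen, and process it in the best possible way. Does guiding the search directions achieve anything that such a competitor cannot?

We show that it does, and that the gain can be exponential. We make three contributions.
\begin{itemize}
\item We prove a lower bound for every rank-based ES whose search directions are nearly uncorrelated with its past. On convex quadratics of rank $k$ and condition number $\kappa$ in high dimension, it needs about $(\ln\kappa)^{k-1}$ generations if $k$ is fixed, and $2^{k-1}$ evaluations if $\ln \kappa$ is a large multiple of $k^2$. The update rule is arbitrary. If the last update direction is evaluated too, then $O(k^2\ln(k\kappa))$ evaluations suffice.
\item We show that the bound is tight in two respects. The exponent $k-1$ is attained, and isotropic sampling becomes efficient once it can afford about $\sqrt N$ evaluations in dimension $N$. For $k\approx\log_2 N$, the past descent direction therefore reduces the optimal number of evaluations from $N^{1/2+o(1)}$ to $O(\ln^4N)$.
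\item We prove an exponential gap for exact directional derivatives, which is the feedback analysed in \cite{meier2019}. It holds for Lipschitz convex functions of intrinsic dimension two.
\end{itemize}

\section{Related Work}

The closest analysis of the scheme of \cite{meier2019} is due to Cheng, Wu and Zhu \cite{cheng2021}. They show that, over a wide range of learning rates, it matches the guarantee of optimally tuned isotropic search up to a constant factor. Further upper bounds are known when an external source supplies directions that correlate with the gradient \cite{cheng2021,ryabchenko2026}. These results compare particular algorithms. To our knowledge, it was not known that past directions can outperform all ways of processing isotropic samples.

Several upper bounds confirm that random search adapts to low intrinsic dimension \cite{golovin2020,yue2023,akiyama2026}. They are polynomial in the condition number. Restricting the search to a random subspace is also a standard idea \cite{wang2016}. Our guided algorithms combine it with bisection or cutting planes, and we claim no novelty for these ingredients. A test along the last step is used in two-point step-size adaptation as well \cite{hansen2008}.

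General lower bounds for rank-based ES count the possible rankings \cite{teytaud2006,fournier2011}. Related bounds are known for pairwise comparisons \cite{jamieson2012,richtarik2026}. They apply to guided and unguided methods alike, so they cannot separate the two. J\"agersk\"upper \cite{jagerskupper2008} proved bounds for isotropic sampling that are linear in the dimension, for methods that move to sampled points.

Our proof first shows that an unguided rank-based ES behaves like a method whose coefficients are fixed in advance. For gradient methods, this is the oblivious model of Arjevani and Shamir \cite{arjevani2016}. Their argument treats the iterates as polynomials in the Hessian, which is not possible with ranks. We use an encoding argument instead, based on the barycentric spanners of Awerbuch and Kleinberg \cite{awerbuch2004}. The nested schedule in our matching upper bound follows the idea of the big-step-little-step method \cite{kelner2022}.

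\section{Optimization With and Without Past Directions}

Let $\cF(k,\kappa)$ be the set of functions
\[
f(\theta)=\tfrac12(\theta-\theta^*)^\top H(\theta-\theta^*),\qquad \theta\in\R^N,
\]
where $\|\theta^*\|\le1$, the matrix $H$ is positive semidefinite of rank $k$, and its non-zero eigenvalues differ by a factor of at most $\kappa$. A strategy \emph{solves $\cF(k,\kappa)$ with accuracy $\delta$} if, for every such $f$, its output is within distance $\delta$ of a minimizer with probability at least $2/3$. It may know $N,k,\kappa$ and $\delta$. Throughout, $k\ge2$, $\kappa\ge3$ and $0<\delta\le1/3$.

\subsection{The Unguided ES}

A \emph{rank-based ES} runs for $T\ge1$ generations. In generation $t$ it chooses a search point $\theta_t$ and a radius $\sigma_t>0$, and then directions $\eps_t^1,\dots,\eps_t^P$. In the \emph{plain} version, it is told the ranking of the $P$ values $f(\theta_t+\sigma_t\eps_t^i)$. In the \emph{antithetic} version, it is told the ranking of the $2P$ numbers
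\[
\pm\big(f(\theta_t+\sigma_t\eps_t^i)-f(\theta_t-\sigma_t\eps_t^i)\big).
\]
Under the first order approximation made in \cite{meier2019}, this is the ranking of the $2P$ fitness values. At the end, the strategy outputs a point $\theta_{T+1}$. We write $Q=PT$, so the number of evaluations is $Q$ or $2Q$.

All choices may be randomized and may depend on the whole history in any measurable way. In particular, the model includes momentum, Adam, step-size adaptation, restarts and exact Bayesian inference.

We call the strategy \emph{$\gamma$-unguided} if every direction $\eps$, conditioned on everything chosen or observed before it, satisfies
\begin{equation}\label{eq:unguided}
\E\big[(\|\eps\|-1)^2\big]\le\gamma
\qquad\text{and}\qquad
\E\big[\ls\eps,v\rs^2\big]\le\gamma
\end{equation}
for all unit vectors $v$ in the span of the search points and directions chosen so far. Gaussian directions from $\cN(0,I/N)$ are $(2/N)$-unguided. So are normalized random sign vectors, and random orthonormal directions if $P\le N/2$. Sampling from an adapted distribution $\cN(0,\Sigma_t)$ with $\operatorname{tr}\Sigma_t=1$ is $\gamma$-unguided as long as $\|\Sigma_t\|\le\gamma/2$.

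\subsection{One Past Descent Direction}

Let $\zeta_{t-1}=\theta_t-\theta_{t-1}$ be the last update. The sampling scheme of \cite{meier2019} adds an antithetic pair along $\zeta_{t-1}$ to generation $t$. We use a single bit from this pair, namely which of its two points is better. For a quadratic, this bit is the sign of $\ls\nabla f(\theta_t),\zeta_{t-1}\rs$.

\begin{proposition}[Cost with the past descent direction]\label{prop:guided}
With this bit, $\cF(k,\kappa)$ can be solved with accuracy $\delta$ using $O(k^2\ln(k\kappa/\delta))$ evaluations, in every dimension $N$.
\end{proposition}

The algorithm performs $k(k+1)$ bisections in a random $k$-dimensional subspace. It has the sampling scheme of \cite{meier2019} but a different update rule. All proofs are given in the appendix.

\subsection{The Cost of Not Using Past Directions}

We explain the obstruction before stating our main theorem. Samples that are exchangeable have a uniformly random ranking, whatever the function is. The ranking tells the strategy which perturbations to add up. In high dimension it tells it almost nothing else, not even whether the last step was too long. The strategy can therefore descend, but it has to follow a schedule that is fixed in advance.

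Now let the eigenvalues of $H$ be widely separated. The ranking depends on the error along the $j$-th eigenvector only when the errors along all steeper eigenvectors are tiny. A step that corrects the $j$-th error adds new noise to all steeper ones, and this noise has to be removed before the next correction. As in the Towers of Hanoi, the costs of the levels multiply. The next theorem shows that no update rule avoids this.

\begin{theorem}[Cost without past directions]\label{thm:main}
Let $N\ge200k$. Suppose that a $\gamma$-unguided rank-based ES, plain or antithetic, with $\gamma kQ^2\le10^{-5}$ solves $\cF(k,\kappa)$ with accuracy $\delta$. Then, with $M=1000kQ$,
\[
T\ \ge\ \left(\frac{\ln(\kappa/3)}{50(k-1)\ln M}\right)^{k-1}\max\left\{1,\frac{\ln(1/\delta)}{50\ln M}\right\}.
\]
\end{theorem}

The bound is on the number of generations, and the population size enters it only through $\ln M$.

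\begin{corollary}[Exponential separation]\label{cor:sep}
Let $N\ge200k$, $\kappa=2^{600k^2}$ and $\delta=1/3$. Every $\gamma$-unguided rank-based ES that solves $\cF(k,\kappa)$ has
\[
Q\ge\min\big\{2^{k-1},(10^5\gamma k)^{-1/2}\big\}.
\]
With the past descent direction, $O(k^4)$ evaluations suffice.
\end{corollary}

Indeed, a smaller $Q$ gives $M\le2^{6k}$, and Theorem~\ref{thm:main} then yields $T\ge2^{k-1}>Q$. Read in the other direction, the corollary says that reusing the past is necessary. If a rank-based ES with unit directions needs only polynomially many evaluations in $k$, then its smallest admissible $\gamma$ is at least inverse polynomial in $k$, however large $N$ is.

Neither the exponent nor the restriction on $Q$ in Theorem~\ref{thm:main} can be substantially improved.

\begin{theorem}[Tightness]\label{thm:tight}
There are antithetic rank-based strategies with directions from $\cN(0,I/N)$ that solve $\cF(k,\kappa)$ with accuracy $\delta$ and have, respectively,
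\begin{itemize}
\item[(a)] $T\le C_k(\ln\kappa)^{k-1}\ln(1/\delta)$ and $P\le C_k\ln(2T)$, where $C_k$ depends only on $k$;
\item[(b)] $Q\le\sqrt N\cdot\operatorname{poly}(k,\ln(\kappa/\delta))$.
\end{itemize}
\end{theorem}

For fixed $k$ and sufficiently large $N$, the optimal cost of isotropic sampling is thus $(\ln\kappa)^{k-1}\ln(1/\delta)$, up to powers of $\ln\ln(\kappa/\delta)$. In Corollary~\ref{cor:sep} with $k=\lceil\log_2N\rceil$, it is $\sqrt N$ up to powers of $\ln N$. The guided costs in these two regimes are $O(\ln(\kappa/\delta))$ and $O(\ln^4N)$.

\subsection{Exact Directional Derivatives}

Suppose now that the strategy receives the exact number $\ls g(\theta_t),\eps\rs$ for every evaluated direction $\eps$, where $g$ is a fixed selection of subgradients of $f$. These numbers additionally reveal the approximate length of the gradient. On a function with kinks, that length can be the same everywhere.

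\begin{theorem}[Separation without ranks]\label{thm:kink}
Let $N\ge400$ and $\delta\le1/5$. Consider convex $1$-Lipschitz functions on $\R^N$ that depend only on the projection onto an unknown plane and have a minimizer in the unit ball. The task is to achieve $f(\theta_{T+1})-\min f\le\delta$ with probability at least $2/3$. With exact directional derivatives, every $\gamma$-unguided strategy needs
\[
Q\ge10^{-3}\min\{\delta^{-2},\gamma^{-1/2}\}.
\]
If the last update direction is evaluated too, then $O(\ln(1/\delta))$ evaluations suffice.
\end{theorem}

\section{Conclusion}

Evaluating the last update direction supplies information that a rank-based ES cannot recover from unguided samples. On convex quadratics, this information makes the difference between exponential and polynomial cost in the intrinsic dimension, unless about $\sqrt N$ evaluations are affordable.

The results have limits. They are asymptotic, the constants are large, and we ran no experiments. They concern the sampling scheme of \cite{meier2019} and do not show that its particular update rule attains the gain. Theorem~\ref{thm:main} does not cover raw fitness values or comparisons across generations. Comparing two consecutive search points is already a test of the last update direction. It also does not cover the joint ranking of all antithetic fitness values beyond the first order approximation. Finally, we do not know whether a lower bound polynomial in $\kappa$ holds for quadratics whose rank is polylogarithmic in $\kappa$.

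\appendix
\section{Proof of Theorems}

We write $e_i$ for the standard unit vectors. For the upper bounds on $\cF(k,\kappa)$ we rescale $f$, which changes no comparison, so that $H=O^\top\Lambda O$. Here $O\in\R^{k\times N}$ has orthonormal rows, and $\Lambda$ is diagonal with entries $\kappa\ge\lambda_1\ge\dots\ge\lambda_k\ge1$. The distance of $\theta$ from the set of minimizers is $\|O(\theta-\theta^*)\|$.

\subsection{Proof of Proposition~\ref{prop:guided}}

Let $D\in\R^{N\times k}$ have independent standard Gaussian entries. Then so does the square matrix $OD$. Its expected squared Frobenius norm is $k^2$, and the norm of each row of its inverse is distributed as $1/|Z|$ with $Z\sim\cN(0,1)$. Hence, with probability at least $0.98$,
\begin{equation}\label{eq:embed}
\|OD\|\le\Gamma\quad\text{and}\quad\|(OD)^{-1}\|\le\Gamma,\qquad\text{where }\Gamma=100k^2 .
\end{equation}
In that case $f(Dz)=\frac12(z-z^*)^\top C(z-z^*)$, where $\|z^*\|\le\Gamma$ and the eigenvalues of $C$ lie in $[\Gamma^{-2},\kappa\Gamma^2]$. Let $\bar C=\operatorname{diag}(C)^{-1}C$ and $\chi=\kappa\Gamma^4$. Then $\|\bar C\|,\|\bar C^{-1}\|\le\chi$.

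The function $\alpha\mapsto f(D(z-\alpha e_i))$ is minimized at the $i$-th entry of $\bar C(z-z^*)$. For every $z\in\{0,e_1,\dots,e_k\}$ and every $i$, we find this number up to an error $\eta=\delta/(6k\chi\Gamma^2)$ by bisection on $[-2\chi\Gamma,2\chi\Gamma]$. We first move to an endpoint and then visit the successive midpoints. At each midpoint the last update is parallel to the line, so the available bit tells us which half to keep. In total this takes $O(k^2\ln(k\kappa/\delta))$ generations of constant size.

We now know the entries of $\bar Cz^*$ up to $\eta$ and those of $\bar C$ up to $2\eta$. Since $2k\eta\chi\le1/2$, the solution $\hat z$ of the perturbed linear system satisfies $\|\hat z-z^*\|\le2\chi(\sqrt k\eta+2k\eta\Gamma)\le\delta/\Gamma$. We output $D\hat z$. \qed

\subsection{Unguided Directions Look Independent}

Both lower bounds use the following reduction. Let $A\in\R^{k\times N}$ have independent standard Gaussian entries, and let $y^*\in\R^k$ be independent of $A$. Suppose that the feedback in generation $t$ is a function of $y^*$, $\sigma_t$, $A\theta_t$ and $A\eps_t^1,\dots,A\eps_t^P$. The \emph{transcript} consists of all choices of the strategy and all feedback.

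List the vectors $\theta_1,\eps_1^1,\dots,\eps_1^P,\theta_2,\dots,\theta_{T+1}$ as $x_1,\dots,x_n$, where $n=Q+T+1\le3Q$. Write $x_i=x_i^\parallel+x_i^\perp$, where $x_i^\parallel$ is the projection onto the span of $x_1,\dots,x_{i-1}$. If $x_i$ is a direction, let $w_i=Ax_i$. If $x_i$ is a search point or the output, let $w_i=Ax_i^\perp/\|x_i^\perp\|$, or an independent standard Gaussian vector if $x_i^\perp=0$. By induction, every $Ax_i$ is a linear combination of $w_1,\dots,w_i$ whose coefficients are fixed functions of $x_1,\dots,x_i$. The feedback can therefore be computed from $y^*$, the $w_i$ and the choices of the strategy.

In the \emph{ideal process}, the vectors $Ax_i$ and the feedback are defined by the same formulas, but every $w_i$ is drawn from $\cN(0,I_k)$ independently of the past.

\begin{proposition}\label{prop:ideal}
If the strategy is $\gamma$-unguided and $\gamma kQ^2\le10^{-5}$, then every event $\cE$ determined by $y^*$, the transcript and the $w_i$ satisfies $\Pr_{\rm real}[\cE]\le\Pr_{\rm ideal}[\cE]+0.01$.
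\end{proposition}

\begin{proof}
The past depends on $A$ only through $Ax_1,\dots,Ax_{i-1}$, so $A$ remains standard Gaussian on the orthogonal complement of these vectors. For search points, $w_i$ thus has the same conditional law in both processes. For a direction, its real conditional law is $\cN(Ax_i^\parallel,\ell^2I_k)$ with $\ell=\|x_i^\perp\|$.

The images under $A$ of the Gram--Schmidt basis of $x_1,\dots,x_{i-1}$ are standard Gaussian vectors. Given the transcript so far, $x_i$ is independent of $A$. Hence \eqref{eq:unguided} gives
\[
\E\|Ax_i^\parallel\|^2\le\gamma kn,\qquad
\E(\ell-1)^2\le2\E(\|x_i\|-1)^2+2\E\|x_i^\parallel\|^2\le2\gamma n .
\]
Stop both processes as soon as a direction with $\ell<1/2$ is chosen. In the real process, this has probability at most $8\gamma nQ\le24\gamma Q^2$. For $\ell\ge1/2$, the relative entropy of the real conditional law with respect to the ideal one is
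\[
\tfrac12\|Ax_i^\parallel\|^2+\tfrac k2(\ell^2-1-2\ln\ell)\le\tfrac12\|Ax_i^\parallel\|^2+\tfrac{3k}2(\ell-1)^2 .
\]
By the chain rule, the relative entropy between the stopped processes is at most $3.5\gamma knQ\le11\gamma kQ^2$. Pinsker's inequality bounds the total loss by $24\gamma Q^2+\sqrt{5.5\gamma kQ^2}<0.01$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $B=(\kappa/3)^{1/(k-1)}$, and define $K$ and $J$ by $B=M^{50K}$ and $\delta=M^{-50J}$. We assume
\begin{equation}\label{eq:assume}
T<K^{k-1}\max\{1,J\}
\end{equation}
and derive a contradiction. Note that $M\ge2000$.

\paragraph{Step 1: the hard functions.}
Let $\lambda_j=B^{k-j}$ and $\rho=\sqrt N/(200\sqrt k)$. Draw $w_0\sim\cN(100\sqrt k\,e_k,I_k)$ and put $y^*=\rho w_0$. With $A$ as above, define
\[
f(\theta)=\frac12\sum_{j=1}^k\lambda_j\big((A\theta)_j-y_j^*\big)^2 .
\]
By Theorem~\ref{thm:sv} and Markov's inequality, with probability at least $0.98$ all singular values of $A$ lie in $[\frac34\sqrt N,\frac54\sqrt N]$ and $\|y^*-\frac12\sqrt Ne_k\|\le\sqrt N/20$. In that case $f\in\cF(k,\kappa)$ and $y_k^*\ge0.45\sqrt N$. A successful output then satisfies $|(A\theta_{T+1})_k-y_k^*|\le\frac54\sqrt N\delta$, which implies the event
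\[
\cE:\qquad (A\theta_{T+1})_k>0\quad\text{and}\quad|(A\theta_{T+1})_k-y_k^*|\le M\delta\rho .
\]
By Proposition~\ref{prop:ideal}, $\Pr_{\rm ideal}[\cE]\ge0.98\cdot\frac23-0.01>0.6$. We will show that $\Pr_{\rm ideal}[\cE]\le\frac12+3/M$.

\paragraph{Step 2: the schedule is fixed in advance.}
Let $r_t=A\theta_t-y^*$. In the plain version, generation $t$ ranks its vectors $w$ by the score
\begin{equation}\label{eq:score}
S_t(w)=\sum_{j=1}^k\lambda_j\Big(r_{t,j}w^{(j)}+\frac{\sigma_t}2(w^{(j)})^2\Big),
\end{equation}
where $w^{(j)}$ is the $j$-th entry of $w$. In the antithetic version, it ranks the vectors $\pm w$ by the same score with $\sigma_t$ replaced by $0$, and we make this replacement from now on. To \emph{sort} $P$ vectors means to order them by score. In the antithetic version, we first flip their signs so that all scores are positive. Ties have probability zero.

In the ideal process, the $P$ vectors of a generation are independent standard Gaussians. Their joint law is invariant under permutations and sign changes. Hence the ranking is a uniformly random (signed) permutation that is independent of the past and of the sorted vectors. We can therefore generate the whole transcript first, by feeding uniformly random rankings to the strategy, and generate the sorted vectors afterwards.

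Fix the transcript. Let $W$ be the $k\times(n+1)$ matrix with columns $w_0,\dots,w_n$, where the block of $P$ columns belonging to the directions of each generation is stored in sorted form. Denote its rows by $W_j$. Then
\[
r_{t,j}=\ls c_t,W_j\rs\qquad(1\le t\le T+1)
\]
for \emph{deterministic} vectors $c_t\in\R^{n+1}$ with $c_{t,0}=-\rho$. For $t\le T$, the vector $c_t$ is supported on the columns before block $t$. Block $t$ arises by sorting new Gaussian vectors according to $S_t$. All other columns are independent Gaussians. We bound the probability of $\cE$ for every such choice of $c_t$ and $\sigma_t$.

\paragraph{Step 3: part of the noise does not affect the sorting of its block.}
Let $\tau=M^{-12}$. Let $U$ and $V$ be independent $k\times(n+1)$ matrices with independent Gaussian entries, of variance $1-\tau^2$ in $U$ and $1$ in $V$. All means are zero, except that $U_{k,0}$ has mean $100\sqrt k$. We define a modified process by
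\[
W=\tilde U+\tau V,
\]
where $\tilde U$ is obtained from $U$ by sorting block $t$ of $U$ according to $S_t$, for $t=1,\dots,T$ in turn. As before, $r_t=Wc_t$. Define the scale of generation $t$ as
\[
s_t=\max_j\lambda_j(|r_{t,j}|+\sigma_t).
\]
Let $\cG$ be the event that the following hold for all $t\le T$.
\begin{itemize}
\item[(G1)] All entries of $U$ and $V$ have absolute value at most $M/2$.
\item[(G2)] The scores of the columns in block $t$ of $U$, together with their negatives in the antithetic version, differ pairwise by more than $M^{-9}s_t$.
\item[(G3)] $|r_{t,j}|\ge2^{-M^2}\|c_t\|$ for all $j$.
\end{itemize}

We claim that $\Pr[\cG]\ge1-1/M$. By the Gaussian tail bound, (G1) fails with probability less than $M^{-2}$.

For (G2), condition on the past and take two columns $u,u'$ of block $t$. With $z=(u+u')/2$,
\[
S_t(u)-S_t(u')=\sum_j\lambda_j\big(u^{(j)}-u'^{(j)}\big)\big(r_{t,j}+\sigma_tz^{(j)}\big).
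\]
Let $j$ attain the maximum in $s_t$. Given $z$, this difference is Gaussian with standard deviation at least $\lambda_j|r_{t,j}+\sigma_tz^{(j)}|$. If $|r_{t,j}|>M\sigma_t$, this quantity exceeds $M^{-5}s_t$ under (G1). Otherwise it does so except with probability $2M^{-5}(M+1)$, since $z^{(j)}$ has density at most $1$. So the probability that (G1) holds and this pair violates (G2) is at most $4M^{-4}$. In the antithetic version, every relevant difference is Gaussian with standard deviation at least $s_t$, and the same bound holds. There are at most $2Q^2$ pairs in total.

For (G3), condition on $U$. Then $\tilde U$ takes at most $(2P)^Q\le M^M$ values. For each fixed value, $\ls c_t,\tilde U_j+\tau V_j\rs$ is Gaussian with standard deviation $\tau\|c_t\|$. So (G3) fails with probability at most $kTM^M2^{-M^2}/\tau<M^{-2}$. This proves the claim.

On $\cG$, changing each score in block $t$ by at most $\frac12M^{-9}s_t$ does not change the sorting. Adding $\tau V$ changes a score by at most $k\tau M^2s_t<\frac12M^{-9}s_t$, so on $\cG$ the blocks of $W$ are sorted too. Moreover, if we apply to block $t$ of $W$ the inverse of the (signed) permutation that sorted $U$, we obtain independent standard Gaussian vectors, given the past. Using them as the new vectors in Step 2 couples the two processes so that they agree on $\cG$. It remains to show that in the modified process
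\begin{equation}\label{eq:goal}
\Pr[\cE\cap\cG]\le\tfrac12+2/M .
\end{equation}

\paragraph{Step 4: a short code for the influence of one row.}
Assume $\cG$ and fix $j$. Among the vectors
\[
\lambda_jc_t/s_t\quad(1\le t\le T)\qquad\text{and}\qquad M^{-13}e_i\quad(0\le i\le n),
\]
choose a basis of $\R^{n+1}$ whose determinant has maximal absolute value, breaking ties by a fixed rule. Let $D_j$ be the set of generations $t$ and $I_j$ the set of indices $i$ that it uses. Put $d_j=|D_j|\le T$, so that $I_j$ omits exactly $d_j$ indices. This basis has two properties.
\begin{itemize}
\item[(B1)] By Cramer's rule, every vector $\lambda_jc_t/s_t$ is a combination of the basis with coefficients in $[-1,1]$.
\item[(B2)] The vectors $\lambda_jc_t/s_t$ with $t\in D_j$ span a parallelepiped of $d_j$-dimensional volume at least $M^{-13d_j}$. Indeed, the determinant of the basis is at least $M^{-13(n+1)}$ in absolute value, and its other vectors have length $M^{-13}$.
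\end{itemize}

By (G1) and (G3), $|r_{t,j}|/\|c_t\|\in[2^{-M^2},M^2]$. We can therefore round $r_{t,j}$, with relative error at most $M^{-12}$, to a number $\hat r_t=\pm\|c_t\|(1+M^{-12})^m$ with an integer $|m|\le M^{14}$. The \emph{code of row $j$} consists of $D_j$, $I_j$ and the numbers $\hat r_t$ for $t\in D_j$. We call $d_j$ its size. There are at most $(T(n+1)M^{15})^d\le M^{17d}$ possible codes of size $d$.

The code determines a vector $\hat W_j$ through the equations $\ls c_t,\hat W_j\rs=\hat r_t$ for $t\in D_j$ and $\hat W_{j,i}=0$ for $i\in I_j$. The inner product of $W_j-\hat W_j$ with any basis vector is at most $M^{-12}$ in absolute value, because $\lambda_j|r_{t,j}|\le s_t$ and $|W_{j,i}|\le M$. By (B1),
\begin{equation}\label{eq:approx}
\lambda_j\big|r_{t,j}-\ls c_t,\hat W_j\rs\big|\le M^{-11}s_t\qquad\text{for all }t\le T .
\end{equation}

Consider a \emph{decoder} that is given a code, the matrix $U$, and all rows of $V$ except $V_j$. It runs the process of Step 3 with $\ls c_t,\hat W_j\rs$ in place of $r_{t,j}$. It can compute the other entries of $r_t$ from the blocks that it has already sorted. It outputs a sorted matrix and scales $\hat s_t$. Suppose that $\cG$ holds and that the decoder is given the true code. If it has sorted the first $t-1$ blocks correctly, then by \eqref{eq:approx} its scores in block $t$ are off by at most $M^{-10}s_t$, so it sorts this block correctly too. By induction, it outputs the true $\tilde U$, and $\hat s_t\in[s_t/2,2s_t]$ for all $t$.

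For each \emph{fixed} code, the output of the decoder is independent of $V_j$. We use this in the two remaining steps.

\paragraph{Step 5: the code sizes grow geometrically.}
Suppose that $K\ge1$, and let $j<k$. We show that
\begin{equation}\label{eq:growth}
\Pr[\cG\text{ and }d_j<Kd_{j+1}]\le M^{-2}.
\end{equation}
Condition on $U$ and on all rows of $V$ except $V_j$. Suppose that the event in \eqref{eq:growth} occurs with $d_{j+1}=d\ge1$. Run the decoder on the code of row $j$, and put $b_t=\lambda_{j+1}c_t/\hat s_t$ for $t\in D_{j+1}$. By (B2) for row $j+1$, these $d$ vectors span a volume of at least $(M^{-13}/2)^d$. Since $\lambda_j=B\lambda_{j+1}$ and $\lambda_j|r_{t,j}|\le s_t$, they also satisfy
\begin{equation}\label{eq:small}
|\ls b_t,\tilde U_j+\tau V_j\rs|\le2/B\qquad(t\in D_{j+1}).
\end{equation}

Now fix a candidate for the code of row $j$ and a candidate for the set $D_{j+1}$. Through the decoder, these fix $\tilde U_j$ and the $b_t$. Discard the candidates for which they are undefined or the volume bound fails. For all others, the Gaussian vector $(\ls b_t,\tau V_j\rs)_t\in\R^d$ has density at most $(2M^{25}/\sqrt{2\pi})^d$. So \eqref{eq:small} has probability at most $(4M^{25}/B)^d$. There are at most $2M^{17Kd}$ codes of size less than $Kd$, and at most $T^d\le(M/4)^d$ sets. The union bound gives
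\[
\sum_{d\ge1}2M^{(17K+26-50K)d}\le\sum_{d\ge1}2M^{-7d}\le M^{-2},
\]
which proves \eqref{eq:growth}.

Hence, on $\cG$ and outside an event of probability $kM^{-2}\le1/M$, we have $T\ge d_1\ge K^{k-1}d_k$. By \eqref{eq:assume}, this gives
\begin{equation}\label{eq:dk}
d_k<\max\{1,J\}.
\end{equation}
If $K<1$, then \eqref{eq:dk} follows directly from \eqref{eq:assume} and $d_k\le T$.

\paragraph{Step 6: the last coordinate is not found.}
First let $J>1$. The event $\cE$ implies $|\ls c_{T+1},\tilde U_k+\tau V_k\rs|\le M\delta\|c_{T+1}\|$. If $\tilde U_k$ is decoded from a fixed code of row $k$, this inequality has probability at most $M\delta/\tau=M^{13-50J}$. There are at most $2M^{17J}$ codes of size less than $J$. So $\cE$, $\cG$ and \eqref{eq:dk} hold together with probability at most $2M^{13-33J}<1/2$.

Now let $J\le1$. Then \eqref{eq:assume} forces $K>1$, and \eqref{eq:dk} means $d_k=0$ and $\hat W_k=0$. By \eqref{eq:approx} and $\lambda_k\sigma_t\le s_t/B$, the $k$-th summand of \eqref{eq:score} is at most $(M^{-10}+M^2/B)s_t<\frac12M^{-9}s_t$ in absolute value, for all columns in block $t$ of $U$. By induction on $t$, all blocks are thus sorted as in the process in which this summand is omitted. The (signed) permutations of that process are independent of $U_k$ and $V_k$. In it, $\sum_{i\ge1}c_{T+1,i}W_{k,i}$ therefore has a symmetric distribution. This sum is $(A\theta_{T+1})_k$. So $\cE$, $\cG$ and \eqref{eq:dk} hold together with probability at most $1/2$.

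In both cases we obtain \eqref{eq:goal}, which contradicts Step 1. \qed

\subsection{Proof of Theorem~\ref{thm:tight}}

The antithetic ranking reveals the signs of the directional derivatives. One generation at $\theta$ thus provides
\[
g_{\rm sign}(\theta)=\frac{\sqrt{\pi N/2}}P\sum_{i=1}^P\operatorname{sign}\ls\nabla f(\theta),\eps^i\rs\,\eps^i .
\]
The mean of this vector is the normalized gradient, or zero if the gradient vanishes. Its covariance is at most $(2/P)I$.

\paragraph{Part (a).}
Let $x=O(\theta-\theta^*)$, and let $\hat g$ be the normalization of $\Lambda x$. A \emph{step of size $a$} replaces $\theta$ by $\theta-ag_{\rm sign}(\theta)$. It changes $x$ to $x-a(\hat g+\xi)$, where each entry of $\xi$ is an average of $P$ independent centred sub-Gaussian variables. With $P=O(\nu^{-2}\ln(kT))$, we have $\|\xi\|_\infty\le\nu$ in all $T$ steps with probability at least $0.9$. We assume this. Since $\hat g_i$ has the sign of $x_i$, a step gives
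\begin{equation}\label{eq:mono}
|x_i^{\rm new}|\le\max\{|x_i|-a|\hat g_i|,\,a\}+\nu a .
\end{equation}

Let $\beta=2^{-k}/(100k)$. For $r>0$ and $0<\chi\le1$, we define schedules $R_j(r,\chi)$ recursively. The schedule $R_0$ is empty. For $j\ge1$, let $a_m=(1-\beta)^mr$, and let $m^*$ be the first index with $a_m\le\chi r/4$. In round $m=0,\dots,m^*$, run $R_{j-1}(a_m,1/\kappa)$ and then, if $m<m^*$, take a step of size $a_m/8$. For $j\le k$, all step sizes of $R_j(r,\chi)$ are at most $r$, and their sum is at most $\ell r$, where $\ell$ depends only on $k$. We choose $\nu=\beta/(\ell+1)$.

\emph{Claim.} Let $G\ge\chi\lambda_jr$. Suppose that $\lambda_i|x_i|\le G$ for all $i>j$ throughout $R_j(r,\chi)$, and that initially $|x_i|\le2^{j-i+1}G/\lambda_i+r/2$ for all $i\le j$. Then at the end $|x_i|\le2^{j-i+1}G/\lambda_i$ for all $i\le j$.

We use induction on $j$, where nothing is asserted for $j=0$. Put $b=2G/\lambda_j-\chi r/2\ge G/\lambda_j$ and $G_m=\lambda_j(b+2a_m)\ge G$. We show that at the start of round $m$,
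\begin{equation}\label{eq:inv}
|x_j|\le b+a_m\qquad\text{and}\qquad|x_i|\le2^{j-i}G_m/\lambda_i+a_m/2\quad(i<j).
\end{equation}
This holds for $m=0$, since $\chi\le1$ and $G_0\ge2G$. During the inner schedule, \eqref{eq:mono} gives $|x_j|\le b+a_m+\nu\ell a_m\le G_m/\lambda_j$. Also $G_m\ge\lambda_{j-1}a_m/\kappa$ if $j>1$. By the induction hypothesis, after the inner schedule we have $\lambda_i|x_i|\le2^{j-i}G_m$ for all $i\le j$. For $m=m^*$ this proves the claim, since $G_{m^*}\le2G$.

For $m<m^*$, consider the step that follows. We have $\|\Lambda x\|\le k2^kG_m$. If $|x_j|\ge b+a_m/2$, then $\lambda_j|x_j|\ge G_m/4$ and so $|\hat g_j|\ge25\beta$. In this case \eqref{eq:mono} gives $|x_j^{\rm new}|\le b+(1-2\beta)a_m$. Otherwise it gives $|x_j^{\rm new}|\le b+(\frac12+\nu)a_m$. Both bounds are at most $b+a_{m+1}$. For $i<j$, the step increases $|x_i|$ by at most $a_m/4$, and $2^{j-i}(G_m-G_{m+1})/\lambda_i\le a_m/50$. The sum of these terms is less than $a_{m+1}/2$. This establishes \eqref{eq:inv} for $m+1$ and proves the claim.

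Start at $\theta=0$ and run $R_k(2,\chi)$ with $\chi=2^{-k-1}\delta/k$. The claim with $G=2\chi\lambda_k$ gives $\|x\|\le\delta$. The number of steps is at most $C_k(\ln\kappa)^{k-1}\ln(1/\delta)$.

\paragraph{Part (b).}
Let $\eta=1/(40k)$. For two separate generations, $\ls g_{\rm sign}(\theta),g_{\rm sign}(\theta')\rs$ estimates the cosine between the two gradients without bias and with variance at most $4/P+4N/P^2$. Take $P=\lceil1000\sqrt NT/\eta^2\rceil$. By Chebyshev's inequality, all such estimates have error at most $\eta/2$ with probability at least $0.96$. We assume this and \eqref{eq:embed}. It remains to solve the problem with $T=\operatorname{poly}(k,\ln(\kappa/\delta))$.

We maintain a point $\theta$, initially $0$, and vectors $q_1,\dots,q_k$, initially the columns of $D$. Put $u_0=\nabla f(\theta)$ and $u_i=Hq_i$. For $i\ge0$, $l\ge1$ and $i\ne l$, a \emph{reduction} replaces $u_i$ by $u_i-\alpha u_l$. It does so by subtracting $\alpha q_l$ from $\theta$ or $q_i$. Reductions preserve the volume spanned by $u_1,\dots,u_k$, which is at least $\Gamma^{-k}$. They will never increase the norms of these vectors, which are at most $\kappa\Gamma$. So each of them has distance at least $1/\Xi$ from the span of the others, where $\Xi=(\kappa\Gamma^2)^k$.

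If $\|Hq\|\ge1/\Xi$, then the normalized gradient at the point $(10\kappa\Xi/\eta)q$ is within $\eta/5$ of $Hq/\|Hq\|$. Therefore two generations give the cosine between any non-zero $u_i-\alpha u_l$ and $u_l$ up to an error $\eta$.

In each round we estimate the cosines of all pairs $(u_i,u_l)$ and select one whose estimate is at least $10\eta$ in absolute value. Such a pair exists unless $u_0=0$. Indeed, if no pair with $i\ge1$ qualifies, then the Gram matrix of the normalized $u_1,\dots,u_k$ is at least $I/2$. As $u_0$ lies in their span, it has absolute cosine at least $1/\sqrt{2k}\ge11\eta$ with one of them.

Let $\alpha^*$ minimize $\|u_i-\alpha u_l\|$ for the selected pair. We bisect the interval $[-\Xi^2,\Xi^2]$, which contains $\alpha^*$, according to the estimated sign of the cosine between $u_i-\alpha u_l$ and $u_l$. This sign is correct whenever $|\alpha-\alpha^*|\,\|u_l\|>2\eta\|u_i\|$. After $O(\ln(\Xi/\delta))$ halvings, we thus have
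\[
|\alpha-\alpha^*|\,\|u_l\|\le2\eta\|u_i\|+\eta\delta/(2\Xi),
\]
and we perform the reduction with this $\alpha$. If $\|u_i\|\ge\delta/(2\Xi)$, it multiplies $\|u_i\|^2$ by at most $1-(9\eta)^2+(3\eta)^2=1-72\eta^2$. Otherwise $i=0$, and the new norm is at most $\delta$.

By Hadamard's inequality, there are $O(k^2\ln\Xi)$ reductions with $i\ge1$. After $O(k^2\ln(\kappa/\delta))$ reductions with $i=0$, we have $\|\nabla f(\theta)\|\le\delta$, and this remains true afterwards. Since $\lambda_k\ge1$, the point $\theta$ is then within distance $\delta$ of a minimizer. \qed

\subsection{Proof of Theorem~\ref{thm:kink}}

For the lower bound, let $k=2$ and assume $Q<10^{-3}\gamma^{-1/2}$, so that Proposition~\ref{prop:ideal} applies. With $a=5\delta$, define
\[
f(\theta)=\frac1{2\sqrt N}\Big(\big|(A\theta)_1-\tfrac12\sqrt N\big|+a\big|(A\theta)_2-\tfrac12\sqrt N\big|\Big),
\]
and select subgradients by the convention $\operatorname{sign}0=1$. By Theorem~\ref{thm:sv}, $f$ belongs to the class with probability at least $0.99$. A successful output has $(A\theta_{T+1})_2>0$. So this event has probability at least $0.65$ in the ideal process.

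Let $s,s'\in\{\pm1\}$ be the signs of the two terms at the current search point. Up to a constant factor, the feedback for the vector $w_i$ is the first of the two numbers
\[
\xi_i=\frac{\ls(s,as'),w_i\rs}{\sqrt{1+a^2}},\qquad
\eta_i=\frac{\ls(-ass',1),w_i\rs}{\sqrt{1+a^2}} .
\]
For the $w_i$ that belong to search points, we use the same definitions with $s=s'=1$. These are coordinates in an orthonormal basis that is determined by the past. Hence all $\xi_i$ and $\eta_i$ are independent standard Gaussians in the ideal process.

The transcript depends only on $\xi$ and on the randomness of the strategy. So the same holds for the coefficients $c$ in $A\theta_{T+1}=\sum_ic_iw_i$. The second entry of $w_i$ is $(\eta_i\pm a\xi_i)/\sqrt{1+a^2}$. Thus $(A\theta_{T+1})_2>0$ implies $\ls c,\eta\rs>-a\|c\|\,\|\xi\|$. As $\eta$ is independent of $(c,\xi)$, this has probability at most
\[
\frac12+\frac{a\,\E\|\xi\|}{\sqrt{2\pi}}\le\frac12+4\delta\sqrt Q .
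\]
It follows that $Q\ge10^{-3}\delta^{-2}$.

For the upper bound, let the rows of $O$ be an orthonormal basis of the plane, and assume \eqref{eq:embed} with $\Gamma=400$. Then $F(z)=f(Dz)$ is $\Gamma$-Lipschitz and attains the value $\min f$ in the disc of radius $\Gamma$. We obtain a subgradient of $F$ at any $z$ in four generations, by arriving at $Dz$ once along each column of $D$.

Start with the disc of radius $\Gamma+1$. Repeatedly compute a subgradient $g_t$ at the centroid $z_t$ of the current set, and keep the points with $\ls g_t,z_t-z\rs\ge0$. If $g_t=0$, we are done. Otherwise, by Theorem~\ref{thm:grunbaum}, after $O(\ln(1/\delta))$ cuts the set contains no disc of radius $\delta/\Gamma$. Then $\min_t\ls g_t,z_t-z\rs\le\delta$ for all $\|z\|\le\Gamma$. By the minimax theorem, there are convex weights $p_t$, determined by the observations, with $\sum_tp_t\ls g_t,z_t-z\rs\le\delta$ for all such $z$. By convexity, $F(\sum_tp_tz_t)\le\min f+\delta$. \qed

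\section{Theorems on Gaussian Matrices and Convex Bodies}

The proofs use the following two published results.

\begin{theorem}[Singular values \cite{davidson2001}]\label{thm:sv}
Let $A\in\R^{k\times N}$, $k\le N$, have independent standard Gaussian entries. For every $t\ge0$, with probability at least $1-2e^{-t^2/2}$, all singular values of $A$ lie in $[\sqrt N-\sqrt k-t,\sqrt N+\sqrt k+t]$.
\end{theorem}

For $k\ge2$ and $N\ge200k$, they therefore lie in $[\frac34\sqrt N,\frac54\sqrt N]$ with probability at least $0.99$.

\begin{theorem}[Cuts through the centroid \cite{grunbaum1960}]\label{thm:grunbaum}
A half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.
\end{theorem}

\end{document}
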